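# Approximating Fixed-Rank Sums of Linear Ratios with Numerators of Arbitrary Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over a polyhedron of a sum of linear ratios that is bounded below. The denominators are positive and span a space of fixed dimension $k+1$, while the numerators are arbitrary. Depetrini and Locatelli expected that, for a fixed number of ratios, this problem has a Fully Polynomial Time Approximation Scheme (FPTAS). For the relative error this fails with two ratios, unless P = NP. Our main result is an algorithm whose error is measured instead against the height of the objective on the convex hull of a sublevel set. Its running time is $\varepsilon^{-k/2}$ times a polynomial in the input size. It yields an FPTAS with respect to the range of the objective, and a relative-error FPTAS for maximizing a bounded nonnegative objective, both with no condition on the numerators. On polytopes the range-relative scheme also admits a convex quadratic term, a fixed-rank polynomial term and a fixed number of integer variables.

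KEYWORDS: Fractional Programming, Sum of Ratios, Approximation Schemes, Low-Rank Optimization

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(x)=\sum_{i=1}^p \frac{c_i(x)}{d_i(x)}\prod_{j=1}^{s_i}\frac{a_{ij}(x)}{d_{ij}(x)},\qquad x\in P=\{x\in\mathbb R^n: Ax\ge b,\ x\ge0\}, \tag{1}$$

where $s_i\ge0$, all numerators and denominators are affine functions, and all data are integer. We denote by $L$ the binary size of the data and by $D=\sum_i(1+s_i)$ the number of denominators. The infimum and supremum of $f$ over $P$ are $f_*$ and $f^*$.

**Assumption 1** *The polyhedron $P$ is nonempty, all denominators are positive on $P$, and $f_*$ is finite.*

We say that (1) has *rank at most* $k$, where $k\ge1$, if the functions $d_i$, $d_{ij}$, $a_{ij}$ lie in the linear span of $k+1$ affine functions $v_0,\dots,v_k$. We take $v_0$ positive on $P$, for instance $v_0=d_1$. The numerators $c_i$ do not count towards the rank, and no numerator has a prescribed sign. Two subclasses deserve mention.

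- If all $s_i=0$, we have a sum of linear ratios. For $p\ge2$ its rank is at most $p-1$, but a fixed rank also allows arbitrarily many ratios.
- If all denominators equal 1, we have sums of products of affine functions. These include $g(v_1(x),\dots,v_k(x))+c(x)$ for any polynomial $g$, with exponents written in unary.

The problem is NP-hard already for two ratios [15]. Depetrini and Locatelli [9] considered a sum or a product of a fixed number $p$ of ratios with nonnegative numerators. They find a point with *relative error* $f(\tilde x)-f_*\le\varepsilon f_*$, in a time that grows as $\varepsilon^{-p}$. Later schemes for low-rank objectives [11, 17] also rely on positivity. In Section 5.3 of [9] the sign restriction is removed for products. For sums the authors state that they expect an FPTAS, and leave the question open.

Another line of work uses the *range-relative error* $f(\tilde x)-f_*\le\varepsilon(f^*-f_*)$. Schemes of this kind are known for quadratic functions with a fixed number of negative eigenvalues [20], also with a fixed number of integer variables [8]. They are also known for polynomials when the total dimension is fixed [6, 12]. To our knowledge none was available for sums of ratios in variable dimension. The obstacle is cancellation. If $|c|,|v|\le 1$ on $P$, then in

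$$\frac{c(x)}{T-v(x)}+\frac{c(x)}{T+v(x)}-\frac{2c(x)}{T}=\frac{2c(x)v(x)^2}{T(T^2-v(x)^2)}$$

each ratio can vary by about $T^{-1}$, while the sum varies by $O(T^{-3})$. A grid on the values of the ratios would have to be exponentially fine.

As [9] points out, the range is a useless yardstick when $f^*=+\infty$. We work with a finer one.

**Definition 1** *For $\delta>0$ let*

$$S(\delta)=\{x\in P: f(x)\le f_*+\delta\},\qquad H(\delta)=\sup\{f(x)-f_*: x\in\operatorname{conv}S(\delta)\}.$$

*We call $H(\delta)$ the barrier height at level $\delta$.*

Thus $H(\delta)$ measures how far $f$ rises between $\delta$-optimal points. It never exceeds the range, and it is at most $\delta$ if $f$ is quasiconvex.

Our main result (Theorem 2) holds under Assumption 1, for fixed rank $k$. Given $\varepsilon,\eta\in(0,1]$, we compute $\tilde x\in P$ and $\delta>0$ with

$$f(\tilde x)-f_*\ \le\ \delta\ \le\ \max\{\eta,\ \varepsilon H(\delta)\}, \tag{2}$$

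in time $\varepsilon^{-k/2}$ times a polynomial in $L$, $\log(1/\varepsilon)$ and $\log(1/\eta)$. In words, the algorithm reaches the absolute accuracy $\eta$ unless it meets a barrier $1/\varepsilon$ times higher than its current error bound.

Together with a hardness result, this settles the question of [9] as follows. For fixed rank and numerators of arbitrary sign:

- minimization with relative error is impossible unless P = NP, even if $f>0$ (Theorem 1);
- minimization with range-relative error has an FPTAS (Corollary 1);
- maximization of a bounded nonnegative $f$ has an FPTAS with relative error (Corollary 2).

Guarantee (2) also gives the relative-error FPTAS for sums with nonnegative numerators and $f_*>0$, now for any number of ratios of fixed rank. Finally, for polytopes, Theorem 3 is a common generalization of the range-relative schemes in [6, 8, 12, 20].

Several ingredients are borrowed. The geometric subdivision is in the spirit of [9]. Markov's inequality is used to control polynomials from samples in [10, 19], and together with geometric cells in [12]. The basis in Lemma 2 is built like the barycentric spanners of [1]. The count in Lemma 6 adapts Minty's parametrization of monotone sets [16].

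Section 2 contains the negative result. Section 3 reformulates the problem, Section 4 gives the algorithm, and Section 5 bounds its running time. Section 6 treats maximization, integer variables and quadratic terms.

## 2 A negative result

Part (a) below is close to Matsui's theorem [15], and the construction follows an idea of [15, 18]. Part (b) shows that our positive results need affine denominators. They also need a bound on the rank, since general quadratic programming has no range-relative approximation scheme unless P = NP [3].

**Theorem 1** *Unless P = NP, neither of the following tasks can be performed in polynomial time.*

*(a) For a fixed $\alpha\ge1$, find $\tilde x\in P$ with $f(\tilde x)\le\alpha f_*$, where $P$ is a polytope and $f>0$ is a sum of two linear ratios with positive denominators.*

*(b) For a fixed $\varepsilon<1$, find $\tilde x\in P$ with $f(\tilde x)-f_*\le\varepsilon(f^*-f_*)$, where $P$ is a polytope and $f$ is a constant divided by a quadratic function of two variables that is positive on $P$.*

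**Proof.** Take a formula in conjunctive normal form with $m$ variables and three literals per clause. Introduce $x\in[0,1]^m$ and require the literals of each clause, written as $x_i$ or $1-x_i$, to have sum at least 1. Put $u_{m+1}=y_{m+1}=0$ and add, for $i=1,\dots,m$,

$$u_i=x_i+\tfrac14u_{i+1},\qquad y_i=x_i+\tfrac12r_i+\tfrac1{16}y_{i+1},\qquad \max\{0,\,u_{i+1}-\tfrac43(1-x_i)\}\le r_i\le2 .$$

This defines a nonempty polytope on which $0\le u_i\le 4/3$. Averaging the two lower bounds on $r_i$ with weights $1-x_i$ and $x_i$ gives $r_i\ge x_iu_{i+1}-\frac43x_i(1-x_i)$. Hence $g_i=y_i-u_i^2$ satisfies

$$g_i=x_i(1-x_i)+\tfrac12(r_i-x_iu_{i+1})+\tfrac1{16}g_{i+1}\ \ge\ \tfrac13x_i(1-x_i)+\tfrac1{16}g_{i+1}.$$

In particular $g_1\ge0$. A satisfying assignment, with $r_i=x_iu_{i+1}$, gives $g_1=0$. If the formula is unsatisfiable, every feasible point has some $x_i\in[1/3,2/3]$, since otherwise rounding would satisfy all clauses. Then $g_1\ge\frac2{27}16^{1-m}\ge16^{-m}$ everywhere.

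For (a), let $\mu=16^{-m}/(3\lceil\alpha\rceil)$ and

$$f=\frac{y_1+2u_1+1}{1+u_1}+\frac{\mu-1-u_1}{1}=\mu+\frac{g_1}{1+u_1}.$$

In the satisfiable case $\alpha f_*\le16^{-m}/3$. Otherwise $f>16^{-m}/3$ on $P$.

For (b), let $f=-\mu/(\mu+y_1-u_1^2)\in[-1,0)$, where $\mu$ is the largest power of 2 not exceeding $(1-\varepsilon)16^{-m}$. In the satisfiable case $f(\tilde x)\le\varepsilon-1$. Otherwise $f>\varepsilon-1$ on $P$.

In both cases the value $f(\tilde x)$ decides satisfiability. □

## 3 A parametric reformulation

From now on $k$ is fixed, and all polynomials and $O(\cdot)$ constants in complexity bounds may depend on it. We may assume that $\varepsilon$ and $\eta$ are powers of 2. Unless stated otherwise, "polynomial" means polynomial in $L+\log(1/\varepsilon)+\log(1/\eta)$. We write $\operatorname{osc}(f,K)=\max_Kf-\min_Kf$.

### 3.1 Bounding the feasible region

We use three standard facts on integer polynomials in a fixed number of variables [2, Chapters 10, 13, 14]. In them, "poly" refers to the number, degrees and bit sizes of the given polynomials.

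1. Quantifier elimination produces polynomials whose degrees and bit sizes are at most poly.
2. A nonempty set defined by polynomial inequalities has a point of norm at most $2^{\rm poly}$.
3. The roots of a nonzero univariate polynomial have modulus at most $2^{\rm poly}$, and distinct roots are at least $2^{-\rm poly}$ apart.

**Lemma 1** *(a) Each of $|f_*|$ and $f^*-f_*$ is either zero or at least $2^{-{\rm poly}(L)}$.*

*(b) Some $x\in P$ with $\|x\|_\infty\le2^{{\rm poly}(L+\log(1/\eta))}$ satisfies $f(x)\le f_*+\eta$.*

**Proof.** Fix $x\in P$ and consider the points $y\in P$ with $v_j(y)/v_0(y)=v_j(x)/v_0(x)$ for $j=1,\dots,k$. On this set $f$ is an affine function divided by $v_0$, so $f(y)=f(x)$ is one more linear equation. These $k+1$ equations cut out of $P$ a nonempty polyhedron without lines. Any of its vertices lies on a face of $P$ of dimension at most $k+1$. Hence $f(P)$ is the union of the intervals $f(\Phi)$ over such faces $\Phi$.

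Each $\Phi$ has an affine parametrization of polynomial size with at most $k+1$ parameters. By fact 1, the finite endpoints of $f(\Phi)$ are roots of nonzero integer polynomials of degree and bit size ${\rm poly}(L)$. Therefore $0$, $f_*$ and, if finite, $f^*$ are roots of one such polynomial. Fact 3 gives (a).

By fact 3 there is also a rational $\tau\in(f_*,f_*+\eta]$ of polynomial size. For some $\Phi$ the set $\{y\in\Phi: f(y)\le\tau\}$ is nonempty, and fact 2 gives (b). □

Until Theorem 2 we assume that $P$ is a polytope.

### 3.2 Cells

On $P$ all denominators lie between $2^{-J}$ and $2^J$, with $J={\rm poly}(L)$. Consider the hyperplanes on which a denominator equals one of the numbers

$$2^j\left(1+\frac{i}{8D}\right),\qquad |j|\le J,\quad 0\le i<8D .$$

The denominators are linear functions of $(v_0,\dots,v_k)$, so these hyperplanes come from an arrangement in $\mathbb R^{k+1}$. Its closed chambers can be listed in polynomial time. They cut $P$ into polynomially many nonempty polytopes, which we call *cells*. On a cell each denominator varies by a factor at most $1+1/(8D)$.

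Next apply the Charnes–Cooper transformation [5] in the form

$$x\ \mapsto\ z=\frac{(v_1(x),\dots,v_k(x),\,x,\,1)}{v_0(x)}\in\mathbb R^N,\qquad N=k+n+1 .$$

It is injective and preserves convex hulls, so it leaves $H$ unchanged. It maps cells to polytopes, described by homogenizing their constraints. We keep the same names for the images, and denote by $\pi z$ the first $k$ coordinates of $z$.

After dividing every numerator and denominator by $v_0$, we have

$$f(z)=\frac{G(z)}{\Delta(\pi z)}. \tag{3}$$

Here $\Delta$ is a product of $D$ affine functions. The polynomial $G$ has degree at most $D$ and is affine on every set $\{z:\pi z=\text{const}\}$. We never expand $G$. Formula (3) defines $f$ at all points of $\mathbb R^N$ where $\Delta\ne0$.

On a cell each factor of $\Delta$ is at least $2^{-{\rm poly}(L)}$ and varies by a factor at most $(1+1/(8D))^2\le1+1/(3D)$. The coordinates are at most $2^{{\rm poly}(L)}$ in absolute value. So the gradient of $f$ is at most $2^{{\rm poly}(L)}$ within distance $2^{-{\rm poly}(L)}$ of the cell. We can thus fix a rational $\theta>0$ of polynomial size such that, for every cell $Q$:

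- **(C1)** on $Q+[-\theta,\theta]^N$ each factor of $\Delta$ is positive and varies by a factor at most $1+1/D$;
- **(C2)** $|f(z')-f(z)|\le\eta$ whenever $z\in Q$ and $\|z'-z\|_\infty\le\theta$.

### 3.3 Parameters adapted to a set

Let $\Omega$ be a union of $m\ge 1$ nonempty rational polytopes contained in one cell $Q$. In the algorithm, $\Omega$ will be the part of $Q$ not yet excluded. Put

$$K=\operatorname{conv}\Omega+[-\theta,\theta]^N,\qquad \rho=\frac1{4kD^2}.$$

**Lemma 2** *By solving $2km$ linear programs (LPs) we can compute an $N\times k$ matrix $E$ with columns in $\rho(K-K)$, such that $\pi E$ is nonsingular and the linear map $w(z)=(\pi E)^{-1}\pi z$ satisfies*

$$\|w(z)-w(z')\|_\infty\le2^k/\rho\qquad\forall\, z,z'\in\Omega .$$

*The size of $E$ is bounded by a polynomial that does not depend on the description of $\Omega$.*

**Proof.** Let $e_1,\dots,e_k$ be the first unit vectors, and let $W=(\Omega-\Omega)\cup\{\theta e_1,\dots,\theta e_k\}$. Start with $b_j=\theta e_j$. For $j=1,\dots,k$ in turn, let $\varphi_j(y)$ be the $j$-th coordinate of $\pi y$ in the current basis $\pi b_1,\dots,\pi b_k$, and replace $b_j$ by a maximizer of $|\varphi_j|$ over $W$. Each replacement takes $2m$ LPs. The maximum is at least 1, so we still have a basis.

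For the final vectors, $\psi_j=\varphi_j/\varphi_j(b_j)$ satisfies $|\psi_j|\le1$ on $W$, $\psi_j(b_j)=1$, and $\psi_j(b_i)=0$ for $i<j$. If $y\in W$ and $\pi y=\sum_i\alpha_i\pi b_i$, then

$$\alpha_j=\psi_j(y)-\sum_{i>j}\alpha_i\psi_j(b_i),$$

so $|\alpha_j|\le2^{k-j}$. Let $T$ have columns $\pi b_j$. Then $\|T^{-1}\pi y\|_\infty\le2^{k-1}$ on $W$. In particular, the entries of $T^{-1}$ are at most $2^{k-1}/\theta$ in absolute value.

Round the entries of the $b_j$ to multiples of $\theta/(k^22^k)$, and let $E'$ be the resulting matrix. It has polynomial size, and its columns lie in $K-K$. Moreover $\|T^{-1}(\pi E'-T)\|_\infty\le1/2$. Hence $\pi E'$ is nonsingular and $\|(\pi E')^{-1}\pi y\|_\infty\le2^k$ on $W$. Take $E=\rho E'$. □

A *block* is a unit cube $Z\subset\mathbb R^k$ with integer vertices that meets $w(\Omega)$. By Lemma 2 there are $O(D^{2k})$ blocks, and they can be listed with $O(mD^{2k})$ LPs. Let $\mathcal G(Z)$ be the set of points of $Z$ whose coordinates are multiples of $1/(2kD^2)$.

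For $t\in\mathbb R^k$ define

$$F(t,z)=f\big(z+E(t-w(z))\big). \tag{4}$$

The argument of $f$ has projection $\pi Et$, whatever $z$ is. Therefore $F(t,\cdot)$ is affine, and so is $\nabla F(t,\cdot)$, where derivatives of $F$ are always taken with respect to $t$. Also

$$f(z)=F(w(z),z).$$

The next lemma deals with cancellation: its bounds involve $f$ as a whole and never its individual terms. The tool is Markov's inequality [4, Theorem 5.1.8]. It states that a univariate polynomial $g$ of degree at most $D$ satisfies $\max_{[0,1]}|g'|\le2D^2\max_{[0,1]}|g|$.

**Lemma 3** *Let $Z$ be a block. Then $F$ is defined on $Z\times\mathbb R^N$, and the following hold.*

*(a) If $z\in\Omega$ and $w(z)\in Z$, then for all $t,t'\in Z$*

$$|F(t,z)-F(t',z)|\le10\operatorname{osc}(f,\operatorname{conv}\Omega)+20\eta .$$

*(b) If $z\in\mathbb R^N$ satisfies the linear inequalities*

$$|F(t,z)-F(t',z)|\le B\qquad\forall\,t,t'\in\mathcal G(Z), \tag{5}$$

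*then $\|\nabla F(t,z)\|_2$ and $\|\nabla^2F(t,z)\|_2$ are at most $200kD^4B$ for all $t\in Z$.*

**Proof.** Take $z\in\Omega$ with $w(z)\in Z$. For $t\in Z$ let $s=t-w(z)$, so that $\|s\|_\infty\le1$. By (C1), passing from $z$ to $z+Es$ changes each factor of $\Delta$ by a fraction at most $k\rho/D\le1/(4D)$. Thus

$$\hat\Delta(t):=\frac{\Delta(\pi Et)}{\Delta(\pi z)}\in\left[\tfrac34,\tfrac43\right]\qquad\forall\,t\in Z, \tag{6}$$

and $F$ is defined on $Z\times\mathbb R^N$.

(a) Let $g$ be a polynomial of degree at most $D$ on $\mathbb R^N$, and write $\|g\|_K=\max_K|g|$. For $y,y',y''\in K$, Markov's inequality on the segments from $y$ to $y'$ and to $y''$ gives

$$|\nabla g(y)\cdot(y'-y'')|\le4D^2\|g\|_K .$$

Since $4D^2k\rho=1$, differentiation in the direction $Es$ does not increase $\|\cdot\|_K$ on such polynomials. Taylor's formula then gives $|g(z+Es)|\le e\|g\|_K$.

Apply this to $g=G-\lambda\,\Delta\circ\pi$, where $\lambda$ is the midpoint of $f(K)$. By (C1), $\|g\|_K\le\frac e2\operatorname{osc}(f,K)\Delta(\pi z)$. With (6) we obtain

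$$|F(t,z)-\lambda|\le\tfrac23e^2\operatorname{osc}(f,K)\le5\operatorname{osc}(f,K).$$

Finally, $\operatorname{osc}(f,K)\le\operatorname{osc}(f,\operatorname{conv}\Omega)+2\eta$ by (C2).

(b) Keep the polynomial $\hat\Delta$, and let $z$ now be any point satisfying (5). Fix $t'\in\mathcal G(Z)$ and put $\phi(t)=F(t,z)-F(t',z)$. Then $g=\phi\hat\Delta$ is a polynomial in $t$ of degree at most $D$.

Put $\beta=2D^2$. By Markov's inequality, a partial derivative multiplies the norm $\|\cdot\|_Z$ of such a polynomial by at most $\beta$. Each point of $Z$ is within $\ell_1$-distance $1/(2\beta)$ of $\mathcal G(Z)$. Hence $\|g\|_Z\le\frac43B+\frac12\|g\|_Z$, that is, $\|g\|_Z\le\frac83B$. It follows that $|\phi|\le4B$ on $Z$. Differentiating $g=\phi\hat\Delta$ once and twice, and using (6), we get

$$|\partial_i\phi|\le\tfrac43\left(\tfrac83+4\cdot\tfrac43\right)\beta B\le11\beta B,$$

$$|\partial_i\partial_j\phi|\le\tfrac43\left(\tfrac83+2\cdot11\cdot\tfrac43+4\cdot\tfrac43\right)\beta^2B\le50\beta^2B=200D^4B .$$

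The norm bounds follow. □

## 4 An approximation algorithm

### 4.1 Branching on parameters and slopes

Let $Z$ be a block and $X$ a nonempty polytope with $w(X)\subseteq Z$. Suppose that $\|\nabla F\|_2$ and $\|\nabla^2F\|_2$ are at most $M$ on $Z\times X$, and let $\gamma\in(0,M]$ be a tolerance. Dividing $f$ and $\gamma$ by $M$, we may assume $M=1$. Put

$$f_X=\min_Xf,\qquad \sigma(z)=\nabla F(w(z),z)\in[-1,1]^k .$$

We branch on the pair $(w(z),\sigma(z))$. For a cube $C\subseteq Z\times[-1,1]^k$ with side $h$ and center $(t_0,\sigma_0)$, define a polytope and an affine function by

$$Y_C=\{z\in X:\ \|w(z)-t_0\|_\infty\le h/2,\ \ \|\nabla F(t_0,z)-\sigma_0\|_\infty\le kh\},$$

$$l_C(z)=F(t_0,z)+\sigma_0\cdot(w(z)-t_0).$$

**Observation 1** *If $z\in X$ and $(w(z),\sigma(z))\in C$, then $z\in Y_C$. If $z\in Y_C$, then $(w(z),\sigma(z))$ is within $\ell_\infty$-distance $2kh$ of the center of $C$, and $|f(z)-l_C(z)|\le k^2h^2$.*

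**Proof.** In both cases $\|w(z)-t_0\|_2\le\sqrt k\,h/2$, and so $\|\sigma(z)-\nabla F(t_0,z)\|_2\le kh/2$. This gives the first two claims. For $z\in Y_C$, Taylor's formula at $t_0$ gives

$$|f(z)-l_C(z)|\le|(\nabla F(t_0,z)-\sigma_0)\cdot(w(z)-t_0)|+\tfrac12\|w(z)-t_0\|_2^2\le\tfrac12k^2h^2+\tfrac18kh^2.\qquad\square$$

**Procedure** `Refine`

**Initialization** Set $h=1$. Let $\mathcal C$ consist of the $2^k$ unit cubes that make up $Z\times[-1,1]^k$.

**Step 0.** Set $\tau=k^2h^2$. Delete every $C\in\mathcal C$ with $Y_C=\emptyset$. For the others compute a minimizer $z_C$ of $l_C$ over $Y_C$.

**Step 1.** Set $U=\min_{C\in\mathcal C}f(z_C)$. Delete every $C$ with $l_C(z_C)>U+\tau$.

**Step 2.** If $4\tau\le\gamma$, return for each $C\in\mathcal C$ the point $z_C$ and the polytope

$$Y'_C=\{z\in Y_C:\ l_C(z)\le l_C(z_C)+2\tau\}.$$

Otherwise split each cube into $4^k$ cubes of side $h/2$, halve $h$, and go to Step 0.

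**Lemma 4** *Every cube surviving Step 1 satisfies $f(z_C)\le f_X+4\tau$. At termination, every minimizer of $f$ over $X$ lies in some $Y'_C$, and $\operatorname{osc}(f,Y'_C)\le\gamma$ for all returned polytopes.*

**Proof.** Let $z^*$ be a minimizer, and suppose $C\in\mathcal C$ contains $(w(z^*),\sigma(z^*))$. By Observation 1, $z^*\in Y_C$ and

$$l_C(z_C)\le l_C(z^*)\le f_X+\tau\le U+\tau .$$

So $C$ survives, and by induction such a cube exists at every level. It also shows that $U\le f(z_C)\le f_X+2\tau$. Any surviving cube $C'$ therefore has $f(z_{C'})\le U+2\tau\le f_X+4\tau$.

Moreover $l_C(z^*)\le f(z_C)+\tau\le l_C(z_C)+2\tau$, so $z^*\in Y'_C$ at termination. On any returned polytope $Y'_C$ the values of $f$ lie in $[l_C(z_C)-\tau,\ l_C(z_C)+3\tau]$. □

### 4.2 The main loop

The algorithm keeps an error bound $\delta$, a point $\tilde z$, and a family $\mathcal Y$ of polytopes, each assigned to a cell containing it. Every round halves $\delta$, and the parameters are then adapted to the part of the region that remains.

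**Algorithm** `AppSigned`

**Initialization** Let $\mathcal Y$ be the family of cells and $\tilde z$ any feasible point. Let $\delta=2^{{\rm poly}(L)}$ be an upper bound on $f^*-f_*$.

**Step 0.** If $\delta\le\eta$, return $(\tilde z,\delta)$. Otherwise set $B=30\delta/\varepsilon$.

**Step 1.** For each cell $Q$ with members of $\mathcal Y$ assigned to it, let $\Omega$ be their union. Compute $E$ by Lemma 2 and list the blocks. For each block $Z$ define

$$X_Z=\{z\in Q:\ w(z)\in Z,\ z\text{ satisfies (5)}\}.$$

If some $z\in\Omega$ with $w(z)\in Z$ violates (5), return $(\tilde z,\delta)$.

**Step 2.** Run `Refine` on every $X_Z$, with $M=200kD^4B$ and $\gamma=\delta/6$.

**Step 3.** Let $\tilde z$ be the best of all returned points. Replace $\mathcal Y$ by the returned polytopes $Y'_C$ with $f(z_C)\le f(\tilde z)+\gamma$, each assigned to the cell it came from. Halve $\delta$ and go to Step 0.

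The value of $M$ in Step 2 is valid by Lemma 3(b).

**Lemma 5** *The output of* `AppSigned` *satisfies (2).*

**Proof.** We claim that at every execution of Step 0, the point $\tilde z$ and all members of $\mathcal Y$ lie in $S(\delta)$, and every global minimizer lies in a member of $\mathcal Y$. This holds initially.

Suppose it holds at the start of a round that reaches Step 2, and let $z^*$ be a global minimizer. The test in Step 1 was passed, so $z^*$ belongs to some $X_Z$. By Lemma 4 it belongs to some $Y'_C$, and then $f(z_C)\le f_*+\gamma$. Hence this polytope is retained, and $f(\tilde z)\le f_*+\gamma$. On every retained polytope $f\le f_*+3\gamma=f_*+\delta/2$. This proves the claim.

A return in Step 0 now clearly satisfies (2). At a return in Step 1 we have $\eta<\delta$ and $\operatorname{osc}(f,\operatorname{conv}\Omega)\le H(\delta)$. Lemma 3(a) gives

$$30\delta/\varepsilon<10H(\delta)+20\delta,$$

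and therefore $\delta<\varepsilon H(\delta)$. □

## 5 The complexity of the algorithm

`Refine` works in dimension $2k$, but the surviving cubes are only as numerous as those of a $k$-dimensional grid.

**Lemma 6** `Refine` *solves $O((M/\gamma)^{k/2})$ LPs and returns $O((M/\gamma)^{k/2})$ polytopes.*

**Proof.** Again let $M=1$. Let $z,z'$ be the points of two cubes of side $h$ that survive Step 1. Put

$$s=w(z')-w(z),\qquad r=\sigma(z')-\sigma(z),\qquad \bar t=\tfrac12(w(z)+w(z')).$$

The midpoint of $z$ and $z'$ belongs to $X$, and $F(\bar t,\cdot)$ is affine. By Taylor's formula and Lemma 4,

$$f_X\le f\left(\tfrac{z+z'}2\right)=\tfrac12\big(F(\bar t,z)+F(\bar t,z')\big)\le f_X+4\tau-\tfrac14\,r\cdot s+\tfrac18\|s\|_2^2. \tag{7}$$

Thus $r\cdot s\le16\tau+\frac12\|s\|_2^2$, which implies

$$2\|s\|_2^2+\|r\|_2^2\le\|2s-r\|_2^2+64k^2h^2. \tag{8}$$

The vectors $2w(z_C)-\sigma(z_C)$ lie in a $k$-dimensional cube of side 4. Divide it into $(4/h)^k$ cubes of side $h$, and group the surviving cubes $C$ accordingly. Within a group, (8) shows that the pairs $(w(z_C),\sigma(z_C))$ are at mutual distance $O(h)$. By Observation 1, the same holds for the centers of the cubes $C$. So each group has $O(1)$ members, and $O(h^{-k})$ cubes survive.

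Each survivor has $4^k$ children, and the last value of $h$ is at least $\sqrt\gamma/(4k)$. Summing over the levels proves the lemma. □

**Theorem 2** *Fix $k\ge1$. For problems (1) of rank at most $k$ satisfying Assumption 1, and for $\varepsilon,\eta\in(0,1]$, one can compute $\tilde x\in P$ and $\delta>0$ with*

$$f(\tilde x)-f_*\le\delta\le\max\{\eta,\ \varepsilon H(\delta)\}$$

*using $\varepsilon^{-k/2}\,{\rm poly}(L+\log(1/\varepsilon)+\log(1/\eta))$ bit operations.*

**Proof.** First let $P$ be a polytope. By Lemma 5, only the running time needs proof.

The numbers of rounds, cells, blocks and grid points are polynomial. In Step 2 we have $M/\gamma=O(D^4/\varepsilon)$. By Lemma 6, the number of LPs in Step 2 and the size of the new family $\mathcal Y$ are at most $\varepsilon^{-k/2}$ times a polynomial. This bound does not depend on the size of the old family. Step 1 solves polynomially many LPs for each member of $\mathcal Y$.

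The encoding sizes do not accumulate either. The polytope $X_Z$ is determined by $Q$, $E$, $Z$ and $B$. By Lemma 2, their sizes obey one polynomial bound in all rounds. The affine functions $F(t,\cdot)$ and $\nabla F(t,\cdot)$ are computed term by term from (1) and (4), at points $t$ of polynomial size. So all LPs, the points $z_C$ (taken to be vertices), and the polytopes $Y'_C$ have polynomial size.

For general $P$, use Lemma 1(b) to intersect it with a box of polynomial encoding size, on which the minimum is at most $f_*+\eta/2$. Run the algorithm on this polytope with $\varepsilon/2$ and $\eta/2$. Let $\delta'$ be the returned bound, let $H'$ be the barrier height of the truncated problem, and put $\delta=\delta'+\eta/2$.

Then $f(\tilde x)-f_*\le\delta$. The $\delta'$-optimal points of the truncated problem lie in $S(\delta)$, so $H'(\delta')\le H(\delta)$. If $\delta'\le\eta/2$, then $\delta\le\eta$. Otherwise $\delta<2\delta'\le\varepsilon H(\delta)$. □

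**Corollary 1** *Under the hypotheses of Theorem 2, the following hold.*

*(a) A point with $f(\tilde x)-f_*\le\varepsilon(f^*-f_*)$ can be found in time $\varepsilon^{-k/2}\,{\rm poly}(L+\log(1/\varepsilon))$.*

*(b) If $f$ is a sum of ratios with nonnegative numerators and $f_*>0$, a point with $f(\tilde x)\le(1+\varepsilon)f_*$ can be found within the same time bound.*

*(c) If $H(\delta)\le\kappa\delta$ for all $\delta>0$, where $\kappa\ge1$, a point with $f(\tilde x)\le f_*+\eta$ can be found in time $\kappa^{k/2}\,{\rm poly}(L+\log\kappa+\log(1/\eta))$. The value of $\kappa$ need not be known.*

**Proof.** (a) We have $H\le f^*-f_*$. If $f$ is constant, any point will do. Otherwise, by Lemma 1(a), the choice $\eta=\varepsilon2^{-{\rm poly}(L)}$ gives $\eta\le\varepsilon(f^*-f_*)$.

(b) On $S(\delta)$ each ratio is at most $f_*+\delta$. This is a linear inequality, so it persists on the convex hull, and $H(\delta)\le p(f_*+\delta)$. Apply Theorem 2 with $\varepsilon/(2p)$ and with $\eta=\varepsilon2^{-{\rm poly}(L)}\le\varepsilon f_*$. Then either $\delta\le\eta$ or $\delta\le\varepsilon(f_*+\delta)/2$. Both imply $\delta\le\varepsilon f_*$.

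(c) Apply Theorem 2 with $\varepsilon=1,\frac12,\frac14,\dots$ until the returned $\delta$ is at most $\eta$. This happens at the latest when $\varepsilon<1/\kappa$. □

Part (c) applies whenever $\varphi\le f-f_*\le\kappa\varphi$ for some quasiconvex function $\varphi$ on $P$, even if $f$ has nonglobal local minima. So at fixed rank, only instances with superpolynomially large $H(\delta)/\delta$ can be hard to solve to high accuracy.

## 6 Some extensions

### 6.1 Maximization

For maximization, the relative-error scheme exists with no condition on the individual terms.

**Corollary 2** *Fix $k\ge1$. Let $f$ be as in (1), of rank at most $k$, with $P$ nonempty and the denominators positive on $P$. If $f$ is nonnegative and bounded on $P$, a point with $f(\tilde x)\ge(1-\varepsilon)f^*$ can be found in time $\varepsilon^{-k/2}\,{\rm poly}(L+\log(1/\varepsilon))$.*

**Proof.** Apply Corollary 1(a) to $-f$, and note that $f^*-f_*\le f^*$. □

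### 6.2 Integer variables and a convex quadratic term

For a set $R$, let $R_I$ consist of its points at which $x_1,\dots,x_q$ are integer. We use two known results, both for fixed $q$.

- Linear and convex quadratic programs with $q$ integer variables and any number of continuous ones can be solved exactly in polynomial time [14, 7].
- There is a constant $\omega$ with the following property. For every nonempty compact convex subset of $\mathbb R^q$ without integer points, some nonzero integer linear form varies by at most $\omega$ on it. This is the flatness theorem [13].

We now require $v_0=1$, which can always be arranged by increasing $k$ by one.

**Theorem 3** *Fix $k\ge1$ and $q\ge0$. Let $P$ be a polytope with $P_I\neq\emptyset$. Let $f$ be the sum of a rational convex quadratic function and a function of the form (1). Assume that the latter has denominators positive on $P$, and rank at most $k$ with $v_0=1$. Then a point $\tilde x\in P_I$ with*

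$$f(\tilde x)-\min_{P_I}f\le\varepsilon\operatorname{osc}(f,P_I)$$

*can be found in time $\varepsilon^{-k/2}\,{\rm poly}(L+\log(1/\varepsilon))$, where $L$ is the size of all the data.*

**Proof.** The map $x\mapsto z$ is now affine. Increase $D$ by two, padding $\Delta$ with factors equal to 1, so that (3) holds with $\deg G\le D$. The cells and the estimates of Lemmas 2 and 3 are unchanged. The function $F(t,\cdot)$ is now convex quadratic, but its quadratic part does not depend on $t$. So $F(t,\cdot)-F(t',\cdot)$ and $\nabla F(t,\cdot)$ are still affine.

*Error relative to the continuous range.* Let $R$ be a polytope of size ${\rm poly}(L)$ inside a cell, with $R_I\ne\emptyset$. We show how to minimize $f$ over $R_I$ with error at most $\varepsilon\operatorname{osc}(f,R)$. If $f$ is constant on $R$ any feasible output will do, so assume it is not.

Take vertices $z_0,\dots,z_m$ of $R$ that form an affine basis of its affine hull. The points

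$$z_0+\sum_{j=1}^m\frac{i_j}{mD}(z_j-z_0),\qquad i_j\in\{0,\dots,D\},$$

belong to $R$ and have size ${\rm poly}(L)$. The polynomial $G-f(z_0)\,\Delta\circ\pi$ has degree at most $D$ and is not zero on $R$, so it cannot vanish at all of them. Hence we can choose $\eta=2^{-{\rm poly}(L)}$ with $\eta\le\operatorname{osc}(f,R)$.

Apply Lemma 2 to $\Omega=R$, and for each block $Z$ let $X=\{z\in R:w(z)\in Z\}$. By linear programming find the least $B\ge\eta$ for which (5) holds on all these sets. Lemma 3(a) gives $B\le30\operatorname{osc}(f,R)$.

Run `Refine` on each $X$ with $X_I\ne\emptyset$, with $M=200kD^4B$ and $\gamma=\varepsilon B/30$. In Step 0 replace $Y_C$ by $(Y_C)_I$. Minimizing $l_C$ over it is a convex quadratic program with $q$ integer variables.

Observation 1 is unchanged, and so is the proof of the first claim of Lemma 4, with $f_X$ now the minimum over $X_I$. The best returned point therefore has error at most $\gamma\le\varepsilon\operatorname{osc}(f,R)$.

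In Lemma 6, first sort the points $z_C$ into $2^q$ classes by the parities of their integer variables. Within a class, midpoints belong to $X_I$. The equality in (7) becomes "$\le$" by convexity, so the count holds for each class. This gives the stated running time.

*From the continuous range to the integer range.* We use a flatness recursion, as in [14, 8]. Let $R$ be a polytope inside a cell and let $z,z'\in R$. Apply Markov's inequality to $G-f(z)\,\Delta\circ\pi$ on the segment from $z$ to $z'$. With (C1) this gives

$$|f(z+\xi(z'-z))-f(z)|\le6D^2\xi\operatorname{osc}(f,R)\qquad\forall\,\xi\in[0,1]. \tag{9}$$

Put $\xi=1/(24D^2)$. Compute a primitive vector $a\in\mathbb Z^q$ that minimizes the variation of $a\cdot(x_1,\dots,x_q)$ on $R$. By LP duality this takes $q$ linear programs with integer unknown $a$, one for each constraint $a_j\ge1$, followed by division by the gcd.

If the variation exceeds $\omega/\xi$, the flatness theorem shows that $z+\xi(R-z)$ meets $R_I$ for every $z\in R$. Applying (9) at a minimizer and at a maximizer of $f$ on $R$ gives

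$$\operatorname{osc}(f,R)\le2\operatorname{osc}(f,R_I), \tag{10}$$

and we accept $R$.

Otherwise $R_I$ is covered by the $O(D^2)$ nonempty slices of $R$ on which $a\cdot(x_1,\dots,x_q)$ is an integer constant. After a unimodular change of variables each slice has one integer variable fewer, and we recurse. When no integer variable is left, (10) is trivial and we accept.

The recursion has depth at most $q$. Starting from the cells, it covers $P_I$ by ${\rm poly}(L)$ polytopes of size ${\rm poly}(L)$ that satisfy (10). Apply the first part to each of them with $\varepsilon/2$, and return the best point. □

A rational quadratic function with $k$ negative eigenvalues is a convex one minus a positive combination of $k$ squares of rational linear forms. Hence Theorem 3 contains the case of polytopes in Del Pia's theorem [8]. With $k=n$ it gives a range-relative FPTAS for polynomials in fixed dimension, as in [6, 12].

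It also covers a polynomial in $k$ linear forms plus a linear function, for which Hildebrand [12, Section 4] leaves open a rank-sensitive version of his method. In Theorem 3 the exponent of $1/\varepsilon$ depends only on $k$, and the number of continuous variables is unrestricted.

## 7 Conclusions

For sums of linear ratios of fixed rank with positive denominators, dropping the sign restriction on the numerators rules out relative-error minimization, unless P = NP. Range-relative minimization and relative-error maximization of bounded nonnegative objectives remain fully polynomial. Both follow from one algorithm, whose accuracy is governed by the barrier height $H$.

The degree of our polynomial in $L$ grows with $k$, and we make no claim of practical efficiency. With integer variables we have proved only the range-relative guarantee. We do not know whether (2) can be achieved there with the barrier measured only at mixed-integer points.
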